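# Parallel Sampling on Trees Under Self-Induced Boltzmann Weights: The Price of Not Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a Boltzmann distribution on the leaves of a tree whose weights must be discovered through queries. Reward-guided language generation and hierarchical spin glasses both have this form. Particle filters descend the tree once and in parallel, whereas sequential methods may backtrack, look ahead and restart. Existing guarantees for filters assume accurate value estimates or a specific model, and leave open how much is lost against the best sequential method. We determine this loss up to a constant factor. Our filter weights each subtree by an optimistic, unnormalized surrogate of its Boltzmann mass. For every prior with conditionally independent subtrees, $O(Q/\varepsilon^4)$ particles match any $Q$-query algorithm to within $\varepsilon$ in total variation, whatever the depth, branching factor and temperature. When the dependence between subtrees is bounded by a factor $\Gamma$, giving up backtracking at depth $N$ multiplies the query cost by $O(\Gamma N)$. We prove a matching lower bound for all parallel samplers. We also give an instance-wise guarantee that needs no prior, and show that the natural posterior-mean surrogate can be exponentially suboptimal.

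## 1. Introduction

Many sampling problems are solved by building an object one step at a time. A language model tilted by a reward is a current example: the prefixes form a tree, and evaluating a prefix costs a model call. Two families of algorithms are in use. *Sequential* methods, such as backtracking random walks (Rohatgi et al., 2025) and tree search, may return to any earlier prefix. *Parallel* methods, such as particle filters and beam search, advance a population by one level per round and never return.

Golowich et al. (2026) asked which structural properties allow parallel methods to sample accurately. They gave sufficient conditions on the accuracy of a value model, and under these conditions they improved on the known guarantee for one backtracking algorithm. Such conditions do not say what happens when the value model is poor. A sequential method can then repair its mistakes, while a filter may have discarded the important prefix for good. We therefore ask:

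> If some algorithm can sample with $Q$ queries, how many particles does a filter need?

This question fits the *self-induced distribution* (SID) viewpoint of Qing, Moss and Sachs (2026). They learn a function under its own unknown Boltzmann distribution. Their method replaces the target by an unnormalized posterior surrogate that is inflated by uncertainty, and compares candidate queries with a threshold computed from that surrogate. The terminal error is then bounded by a cumulative uncertainty budget, and the algorithm never needs the partition function. A filter faces the same circularity, because it should keep the prefixes that carry mass under a distribution it has not yet seen. Our surrogate is an upper-quantile variant of theirs, and our threshold and error bound resemble theirs in form. Further literature is discussed in Appendix A.

**Contributions.** To our knowledge, these are the first bounds that compare a particle filter with the optimal adaptive sampler over a general class of models.

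- We identify a structural property, *small surrogate capacity*, that is sufficient for particle filtering and necessary for every query-efficient sampler (Section 3 and Lemma 4.1).
- We prove that $O(\Gamma Q)$ particles match any $Q$-query algorithm (Theorem 4.2). The resulting total of $O(\Gamma NQ)$ queries is optimal among parallel samplers (Theorem 4.3).
- We prove a prior-free counterpart that holds on each instance separately (Theorem 4.5).
- We analyze two existing heuristics (Section 4.3). Threshold resampling on prefix weights attains our guarantee for all level-homogeneous models. Weighting by the posterior mean can need exponentially many particles.

## 2. Preliminaries

### 2.1. Query Model

Fix a finite rooted tree whose leaves $\mathcal X$ all have depth $N$. Each internal vertex $w$ holds a *response* $\omega_w$ in a standard Borel space. An *instance* $\omega$ is the collection of all responses. The *history* of a vertex is the list of responses at its strict ancestors. Each leaf has a weight $W(x)=e^{\lambda f(x)+b(x)}$, which is a known measurable function of its history. Zero weights are allowed.

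Write $Z(w)$ for the total weight of the leaves below $w$. Write $Z>0$ for the total weight of all leaves, and set $Z_{-w}=Z-Z(w)$. The target distribution is $P_f=W/Z$.

A *query* at $w$ reveals $\omega_w$. It is permitted if $w$ is the root or its parent has been queried. A *sampler* makes queries adaptively, using private randomness. It returns either a leaf whose parent it has queried, or a failure symbol $\bot$. Its computation is unrestricted.

A sampler is *parallel* if it queries in $N$ batches, numbered $0,\dots,N-1$. Each batch is chosen from the responses to earlier batches, and parents must belong to earlier batches. This is the fewest rounds in which a leaf can be reached.

### 2.2. Regularity Assumptions

Except in Theorem 4.5 and Section 5, the instance is drawn from a prior. Let $\mathcal O_w$ be the $\sigma$-field of all responses outside the subtree rooted at $w$. It contains the history of $w$.

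**Assumption 2.1 (Bounded Dependence).** For each internal $w$ there is a finite measure $R_w$ on the responses in the subtree of $w$. It depends measurably on the history of $w$ and on nothing else, and almost surely
$$R_w\le \mathbb P(\,\cdot\mid\mathcal O_w)\le\Gamma R_w .$$

We call such a prior *$\Gamma$-dependent*. No moment, boundedness or coverage condition is placed on the weights. Two examples follow.

- **Top-down models.** Suppose each response is drawn independently given its history, from a law that may vary arbitrarily with the vertex and the history. Then $\Gamma=1$ and $R_w$ is the posterior. This includes Gaussian processes formed by summing independent edge terms, with each query revealing the outgoing terms.
- **Hidden states.** Suppose responses are emitted by a hidden Markov chain on the tree, whose transition kernel satisfies $m\le\Pi(s,\cdot)\le\Gamma m$ for some measure $m$. Given $\mathcal O_w$, the law of the hidden state at $w$ is a mixture of rows of $\Pi$. The assumption therefore holds, with $R_w$ obtained by starting the subtree from $m$.

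Our filter uses one published rounding result.

**Lemma 2.2 (Pivotal Sampling; Deville and Tillé, 1998; Srinivasan, 2001).** Let $p_1,\dots,p_n\in[0,1]$ have an integer sum. In linear time one can draw $\chi_1,\dots,\chi_n\in\{0,1\}$ with $\sum_i\chi_i=\sum_ip_i$, with $\mathbb E\chi_i=p_i$, and with $\mathbb E\chi_i\chi_j\le p_ip_j$ for $i\ne j$.

## 3. Problem Setting and Performance Analysis

Let $\nu$ be the output law of a sampler $\mathcal A$, conditional on the instance. Its error is
$$\mathcal L(\mathcal A)=\mathbb E\,\mathrm{TV}(\nu,P_f).$$
Let $\mathcal L^*(Q)$ be the infimum of this error over all samplers that know the prior and make at most $Q$ queries.

A *surrogate* assigns to each internal vertex a number $h(w)\ge0$ computed from its history. We read $h(w)$ as the amount of mass that we are prepared to find below $w$. A *feasible weighting* is a function $0\le W'\le W$ whose subtree sums satisfy $Z'(w)\le h(w)$ at every internal vertex. Define the *retained mass* and the *capacity* by
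$$g(h)=\max_{W'\text{ feasible}}\frac1Z\sum_xW'(x),\qquad \Xi(h)=\sum_{w\text{ internal}}\min\Big\{1,\frac{h(w)}Z\Big\}. \tag{1}$$
Capacity will play the part that information gain plays for Qing et al. (2026). A good surrogate must be optimistic enough to retain most of the mass, while keeping its capacity small.

We construct one from a parameter $r\ge\Gamma$, working upward from the leaves. For a leaf, put $Y(x)=W(x)$ and $F_x=0$. For an internal vertex, put
$$Y(w)=\sum_{u\text{ child of }w}(1-F_u)\,Y(u),\qquad h_r(w)=\inf\{y\ge0: R_w(Y(w)>y)\le1/r\}. \tag{2}$$
We *flag* $w$, and write $F_w=1$, when $Y(w)$ lies in its upper tail of $R_w$-measure $1/r$. Ties are broken by auxiliary randomness, which is averaged out in (2); see Appendix B. Thus $h_r(w)$ is an upper quantile of the mass below $w$, after the rare excesses further down have been removed. The flags serve only in this definition and in the analysis. The filter does not observe them.

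The next two lemmas show that this surrogate is good whenever any good sampler exists. In both, Assumption 2.1 holds, $\mathcal A$ makes at most $Q$ queries, and $\alpha=1-\mathrm{TV}(\nu,P_f)$ is its instance-dependent overlap with the target.

**Lemma 3.1 (Retained Mass).** $\ \mathbb E\,(\alpha-g(h_r))_+\le\Gamma Q/r$.

The reason is that a sampler cannot recognize a flagged subtree before entering it.

**Lemma 3.2 (Queries to Capacity Bound).** For every $\eta\in(0,1/2]$,
$$\mathbb E\big[\Xi(h_r)\,\mathbf 1\{\alpha\ge4\eta\}\big]\le\frac{Q+r}{\eta}.$$

This is the main step. The sum in (1) ranges over the whole tree, yet the bound involves neither its size nor its depth. The difficulty is the partition function, which depends on every subtree and may fluctuate over arbitrarily many scales. The proof removes one subtree at a time and uses the competing sampler to fix the scale of the mass that remains.

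## 4. Methodology

### 4.1. Proposed Algorithms

Algorithm 1 combines a surrogate with the threshold resampling rule of Fearnhead and Clifford (2003). Table 1 lists the surrogates that we consider.

**Table 1.** Surrogates for the mass below $w$.

| Name | $h(w)$ | Result |
|---|---|---|
| `UQ-SID` | upper quantile $h_r(w)$ in (2) | Theorem 4.2 |
| `UB-SID` | largest value of $Z(w)$ consistent with the history | Theorem 4.5 |
| `AB-SID`, after Qing et al. (2026) | $\mathbb E[Z(w)\mid\text{history}]$ | Proposition 4.7 |

**Algorithm 1** (`SID-PF`). *Input:* a surrogate $h$ and an integer width $K\ge1$.

1. Let $\mathcal C_0$ contain only the root, with multiplier $\rho=1$.
2. For $k=0,\dots,N-1$:
   - Compute the scores $s(w)=\rho(w)h(w)$ for $w\in\mathcal C_k$.
   - If at most $K$ scores are positive, set $c_k=0$ and $p(w)=\mathbf 1\{s(w)>0\}$. Otherwise set $p(w)=\min\{1,s(w)/c_k\}$, with $c_k>0$ chosen so that $\sum_wp(w)=K$.
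   - Select vertices with these probabilities by Lemma 2.2, and query them.
   - Let $\mathcal C_{k+1}$ be their children. A child of $w$ receives the multiplier $\rho(w)/p(w)$.
3. Set $\hat Z=\sum_{x\in\mathcal C_N}\rho(x)W(x)$. Return $x$ with probability $\rho(x)W(x)/\hat Z$, or return $\bot$ if $\hat Z=0$.

**Algorithm Summary.** The filter is parallel and makes at most $K$ queries per round. Multiplying $h$ by a positive constant on each level does not change its behavior. In particular, the surrogate never has to be normalized.

### 4.2. Theoretical Analysis

We first bound the terminal error on a fixed instance. Let $D=\mathbb E[(1-\hat Z/Z)_+\mid\omega]$.

**Lemma 4.1 (Capacity to Terminal Error Bound).** For every instance and every surrogate, Algorithm 1 has total variation error at most $D$. Moreover, $\mathbb E[\,|\hat Z/Z-1|\mid\omega]\le2D$, and
$$D\le1-g(h)+\tfrac52\sqrt{\Xi(h)/K}.$$

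**Average Guarantee.** Combining the three lemmas gives our main result.

**Theorem 4.2 (Particles Match Queries).** Under Assumption 2.1, `SID-PF` with surrogate $h_r$ satisfies, for every $Q\ge1$,
$$\mathcal L(\texttt{SID-PF})\le\mathbb ED\le\mathcal L^*(Q)+\frac{\Gamma Q}r+8\Big(\frac rK\Big)^{1/3}. \tag{3}$$
For $K\ge\Gamma Q$ and $r=(\Gamma Q)^{3/4}K^{1/4}$, this becomes
$$\mathcal L(\texttt{SID-PF})\le\mathbb ED\le\mathcal L^*(Q)+9\Big(\frac{\Gamma Q}K\Big)^{1/4}. \tag{4}$$

The coefficient of $\mathcal L^*(Q)$ is one, so the filter follows the optimal error curve even where that error is large. By Lemma 4.1 it also estimates $Z$, which the competing sampler is not required to do.

At fixed accuracy the filter makes $O(\Gamma NQ)$ queries in total. No parallel method can improve on this in general, even if it varies its width from round to round.

**Theorem 4.3 (Lower Bound for Parallel Samplers).** Let $\delta\in(0,1/8]$, $\Gamma\ge1$, $N\ge2$, and let $Q\ge\max\{2N,4/\delta\}$ be an integer. There is a $\Gamma$-dependent prior on a tree of depth $N$ with $\mathcal L^*(Q)\le4\delta$, on which every parallel sampler with error at most $1/2$ needs a budget of at least $\delta^3\Gamma NQ/64$ queries.

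**Corollary 4.4 (Price of Not Backtracking).** Fix $0<\varepsilon<\varepsilon'\le1/2$, and let $N\ge2$ and $Q\ge\max\{2N,16/\varepsilon\}$. Consider all $\Gamma$-dependent priors of depth $N$ with $\mathcal L^*(Q)\le\varepsilon$. The least budget at which each of them admits a parallel sampler of error at most $\varepsilon'$ is
$$\Theta(\Gamma NQ),$$
with constants depending only on $\varepsilon$ and $\varepsilon'$.

This follows from (4) and from Theorem 4.3 with $\delta=\varepsilon/4$. Thus backtracking can gain more than a factor of order $N$ only when responses in one part of the tree are informative about another part.

**Instance-Wise Guarantee.** Call a family of instances *rectangular* if it is defined by giving each internal vertex a finite nonempty set of permitted responses that depends only on its history. For such a family, `UB-SID` maximizes $Z(w)$ over the permitted responses in the subtree of $w$.

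**Theorem 4.5 (Prior-Free Guarantee).** Suppose a sampler has total variation error at most $1/4$ on every instance with $Z>0$ in a rectangular family. Let $Q(\omega)$ be its expected number of queries on $\omega$. On every such instance, `SID-PF` with `UB-SID` has total variation error at most $9\sqrt{Q(\omega)/K}$.

**Robustness to Surrogate Misspecification.** The quantiles in (2) need not be exact. Suppose a surrogate $\hat h$ satisfies $h_r\le\theta_k\hat h\le\kappa h_r$ on each level $k$, for some unknown constants $\theta_k>0$ and some $\kappa\ge1$. Then (3) holds for $\hat h$ with its last term replaced by $8(\kappa r/K)^{1/3}$.

### 4.3. Analyzing Existing Heuristics

The simplest heuristic scores a prefix by the weight it has accumulated so far. Call a $\Gamma$-dependent model *level-homogeneous* if the following conditions hold.

- The number of children of $w$ and the measure $R_w$ depend only on the depth of $w$.
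- Each response lists nonnegative factors for the outgoing edges.
- A leaf's weight is the product of the factors on its path.

Write $W(w)$ for the product of the factors from the root down to $w$.

**Corollary 4.6 (Prefix Weights Suffice).** In every level-homogeneous model, Algorithm 1 with $h(w)=W(w)$ satisfies (4) for all $Q\ge1$ simultaneously.

This version uses no knowledge of the prior, $\Gamma$ or $Q$, and its running time is nearly linear in the number of edges it sees. It is the Fearnhead–Clifford filter with pivotal selection. The corollary covers sequence-level tempering of autoregressive models with i.i.d. random next-token distributions. It also covers the continuous random energy model at every temperature and for every covariance profile. The literature on that model allows queries at arbitrary vertices, and each such query costs at most $N$ of ours.

Without homogeneity, a natural choice is the posterior mean. For a Gaussian process with posterior mean $\mu$ and variance $\sigma^2$, this is the sum over the subtree of the surrogate $e^{\lambda\mu+\lambda^2\sigma^2/2+b}$ of Qing et al. (2026). It can be dominated by events that almost never occur, which is why (2) uses a quantile.

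**Proposition 4.7 (Failure of the Posterior Mean).** There are Gaussian priors on the binary tree, with $\Gamma=1$ and $\mathcal L^*(N)=o(1)$, on which `SID-PF` with `AB-SID` has error $1-o(1)$ for every $K<2^{N-2}$.

On the same priors, Theorem 4.2 gives vanishing error for `UQ-SID` as soon as $K/N\to\infty$.

## 5. Application to Guided Generation

Lemma 4.1 also sharpens a known bound for a given value model. Let $p_{\rm ref}$ be an autoregressive distribution on sequences of length $H$ over a finite alphabet. Let $P$ be its tilt by a nonnegative terminal reward, and let $P_k$ be the law of the length-$k$ prefix under $P$. A value model $\hat V$ defines prefix distributions $\hat P_k\propto p_{\rm ref}\hat V$. Assume that $P(a\mid w)\le C_{\rm act}\,p_{\rm ref}(a\mid w)$ for each prefix $w$ and next token $a$. For $M\ge1$, set
$$\mathrm{Cov}_M=\sum_{k=1}^{H-1}P_k\big(\{w:P_k(w)\ge M\hat P_k(w)\}\big).$$
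Golowich et al. (2026) show that sequential Monte Carlo with $K$ particles has error at most $\mathrm{Cov}_M+H\sqrt{MC_{\rm act}/K}$.

Let a query at a prefix return its value and its next-token probabilities. A query at a complete sequence returns its reward. Score a prefix $u$ with parent $w$ by $p_{\rm ref}(u)\hat V(w)$, taking both the value and the score of the root to be one.

**Corollary 5.1.** With this surrogate, Algorithm 1 has total variation error at most $\mathrm{Cov}_M+4\sqrt{HMC_{\rm act}/K}$.

For given $M$, the number of particles thus falls from quadratic to linear in the horizon. Our filter reads next-token probabilities, whereas theirs needs only samples.

## 6. Conclusions

We determined, up to constants, how many queries parallel sampling on a tree can lose against unrestricted search. Under $\Gamma$-dependence the factor is $\Theta(\Gamma N)$. It is attained by a particle filter whose width is proportional to the optimal sequential query count. The filter is guided by an upper quantile of the unnormalized Boltzmann mass, which reduces to the usual prefix weight in level-homogeneous models. Appendix D describes the limits of these results.

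## References

- L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2020.
- D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 1985.
- J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
- P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *JRSS B*, 2003.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
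- P. Guarniero, A. M. Johansen and A. Lee. The iterated auxiliary particle filter. *JASA*, 2017.
- Q. He, Y. Huang, Y. Cheng, Y. Chen and Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.
- F.-H. Ho and P. Maillard. Efficient approximation of branching random walk Gibbs measures. *Electronic Journal of Probability*, 2022.
- E. Kaufmann, O. Cappé and A. Garivier. On Bayesian upper confidence bounds for bandit problems. *AISTATS*, 2012.
- H. Lee and Q. Wu. Sampling from the continuous random energy model in total variation distance. arXiv:2407.00868, 2024.
- R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 2009.
- J. Qing, H. Moss and M. Sachs. Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654, 2026.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. Preprint, 2025.
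- A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 1989.
- V. Snæbjarnarson, S. Kiegeland, M. de Prada Corral, R. Cotterell and T. Vieira. Stochastic estimation of transduced language models. arXiv:2608.27428, 2026.
- A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

## Appendix A. Related Works

The closest work is that of Golowich et al. (2026). They bound the error of particle filters through coverage and divergence conditions. They also couple a filter with the backtracking walk of Rohatgi et al. (2025), which builds on Sinclair and Jerrum (1989). Aldous and Vazirani (1994) analyze a population method in terms of the imbalance of a tree, and He et al. (2026) analyze beam search for finding a best response. Our benchmark is instead the best adaptive sampler for the given prior. For one-step importance and rejection sampling, necessary and sufficient sample sizes are given by Chatterjee and Diaconis (2018) and by Block and Polyanskiy (2023).

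Query complexity on particular random trees is studied by Pemantle (2009), Addario-Berry and Maillard (2020), and Ho and Maillard (2022). Their lower bounds use the fact that a newly entered subtree is unlikely to be exceptional, and Lemma 3.1 is a general form of that argument. Lee and Wu (2024) give polynomial-time samplers in total variation for the continuous random energy model at high temperature.

Several other ingredients are borrowed. Fearnhead and Clifford (2003) introduced the threshold rule and showed that it is optimal for a single resampling step. Snæbjarnarson et al. (2026) use related pruning for language models. Guiding particles by an estimate of future mass is known as twisting (Guarniero et al., 2017). Posterior quantiles serve as optimistic indices in Kaufmann et al. (2012). The substitution argument for Theorem 4.5 follows the optimality proof for A\* by Dechter and Pearl (1985).

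## Appendix B. Methodology Details

We make the tie-breaking in (2) precise. Attach an independent uniform variable $U_w$ to each internal vertex. Extend $R_w$ by the law of the uniform variables in the subtree of $w$. Its total mass is at least $1/\Gamma\ge1/r$, so
$$R_w(Y(w)>h_r(w))\le1/r\le R_w(Y(w)\ge h_r(w)).$$
Set $F_w=1$ if $Y(w)>h_r(w)$, or if $Y(w)=h_r(w)$ and $U_w\le\vartheta_w$. Choose $\vartheta_w$ so that $R_w(F_w=1)=1/r$. Both $h_r(w)$ and $\vartheta_w$ are functions of the history. The construction has three properties.

- **(F1)** $1/r\le\mathbb P(F_w=1\mid\mathcal O_w)\le\Gamma/r$, by Assumption 2.1.
- **(F2)** $Y(w)\ge h_r(w)$ if $w$ is flagged, and $Y(w)\le h_r(w)$ otherwise.
- **(F3)** $Y(w)$ is the weight of the leaves below $w$ that have no flagged ancestor strictly below $w$. For flagged $w$, these are the leaves whose deepest flagged ancestor is $w$.

## Appendix C. Theoretical Analysis

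For a sampler $\mathcal A$, let $q(w)$ be the probability that it queries $w$, conditional on the instance. Until it queries $w$, it sees no response in the subtree of $w$. Hence $q(w)$ is $\mathcal O_w$-measurable. If $\mathcal A$ makes at most $Q$ queries, then $\sum_wq(w)\le Q$. We also use the identity $\alpha=\sum_x\min\{\nu(x),P_f(x)\}$.

### C.1. Lemma 3.1

Call a leaf *good* if it has no flagged ancestor. By (F2) and (F3), the restriction of $W$ to good leaves is feasible for $h_r$. To return a leaf that is not good, the sampler must query a flagged vertex. Therefore
$$g(h_r)\ge P_f(\text{good})\ge\alpha-\nu(\text{leaves that are not good})\ge\alpha-\sum_wq(w)F_w.$$
By (F1), $\mathbb E[q(w)F_w]\le(\Gamma/r)\,\mathbb Eq(w)$. Summing over $w$ proves the lemma. ∎

### C.2. Lemma 3.2

**Step 1: removing a subtree.** Let $\nu_w(x)$ be the probability, given the instance, that the sampler returns $x$ without querying $w$. It is $\mathcal O_w$-measurable and vanishes on the leaves below $w$. Also $\nu_w\le\nu$ and $\sum_x(\nu(x)-\nu_w(x))\le q(w)$. For $z>0$ define
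$$\phi(z)=\sum_x\min\{\nu(x),W(x)/z\},\qquad\phi_w(z)=\sum_x\min\{\nu_w(x),W(x)/z\}.$$
Both functions are nonincreasing, $\phi(Z)=\alpha$, and $\phi_w$ is $\mathcal O_w$-measurable. Moreover,
$$\phi_w(z)\le\phi(z)\le\phi_w(z)+q(w),\qquad\phi_w(z)\le Z_{-w}/z. \tag{5}$$
Define
$$E_w=\{q(w)\le\eta,\ Z_{-w}>0,\ \phi_w(Z_{-w})\ge3\eta\}.$$
Let $T_w=\min\{1,h_r(w)/Z_{-w}\}$ on $E_w$, and $T_w=0$ otherwise. Then $T_w$ is $\mathcal O_w$-measurable.

Suppose that $\alpha\ge4\eta$ and $q(w)\le\eta$. By (5), $\phi_w(Z)\ge3\eta$, which forces $Z_{-w}>0$. Since $Z_{-w}\le Z$, monotonicity shows that $E_w$ holds and that $\min\{1,h_r(w)/Z\}\le T_w$. At most $Q/\eta$ vertices have $q(w)>\eta$. Using the lower bound in (F1), we obtain
$$\mathbb E[\Xi(h_r)\mathbf 1\{\alpha\ge4\eta\}]\le\frac Q\eta+\sum_w\mathbb ET_w\le\frac Q\eta+r\,\mathbb E\sum_wT_wF_w. \tag{6}$$

**Step 2: fixing the scale.** If $E_w$ and $E_v$ both hold, then (5) gives
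$$3\eta\le\phi_v(Z_{-v})\le\phi(Z_{-v})\le\phi_w(Z_{-v})+\eta\le\frac{Z_{-w}}{Z_{-v}}+\eta.$$
Hence
$$Z_{-w}\ge2\eta Z_{-v}. \tag{7}$$

**Step 3: summing over flags.** Let $\mathcal S$ be the set of flagged vertices $w$ for which $E_w$ holds. If $\mathcal S$ is empty, then $\sum_wT_wF_w=0$. Otherwise let $v$ be a deepest member of $\mathcal S$. No other member lies in the subtree of $v$.

By (F3), the quantities $Y(w)$ for $w\in\mathcal S$ are the weights of disjoint sets of leaves. Since $v$ is flagged, every leaf below $v$ has its deepest flagged ancestor in the subtree of $v$. Consequently
$$\sum_{w\in\mathcal S\setminus\{v\}}Y(w)\le Z_{-v}.$$
Now (F2) and (7) give the pointwise bound
$$\sum_wT_wF_w\le1+\sum_{w\in\mathcal S\setminus\{v\}}\frac{Y(w)}{2\eta Z_{-v}}\le1+\frac1{2\eta}\le\frac1\eta.$$
Substituting this into (6) completes the proof. ∎

### C.3. Lemma 4.1

Fix the instance, and rescale $W$ and $h$ so that $Z=1$. All expectations in this proof are over the filter's randomness. Set $\rho(w)=0$ for vertices that never become candidates. Given the draws before round $k$, a child of a depth-$k$ vertex $w$ has expected multiplier $\rho(w)\mathbf 1\{h(w)>0\}$. By induction,
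$$\mathbb E\rho(w)\le1\quad\text{for every }w. \tag{8}$$

**Step 1: reduction to $D$.** Let $\hat\nu$ be the output law conditional on all the selections. For $A\subseteq\mathcal X\cup\{\bot\}$,
$$\hat\nu(A)-\sum_{x\in A\cap\mathcal X}\rho(x)W(x)=\hat\nu(A)(1-\hat Z)\le(1-\hat Z)_+.$$
This also holds when $\hat Z=0$. Taking expectations and using (8) shows that the total variation error is at most $D$. Since $\mathbb E\hat Z\le1$, we also have $\mathbb E|\hat Z-1|=2D+\mathbb E\hat Z-1\le2D$.

**Step 2: the cumulative threshold.** If $c_k>0$, then $\sum_wp(w)=K$ and $p(w)c_k\le s(w)$. Hence
$$K\min\{1,c_k\}\le\sum_{w\in\mathcal C_k}\min\{1,\rho(w)h(w)\}.$$
This inequality is trivial if $c_k=0$. Jensen's inequality and (8) now give
$$\mathbb E\sum_{k<N}\min\{1,c_k\}\le\Xi(h)/K. \tag{9}$$

**Step 3: the retained mass.** Take a feasible weighting of total mass $g=g(h)$, and let
$$S_k=\sum_{w\in\mathcal C_k}\rho(w)Z'(w).$$
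Since $Z'(w)=0$ whenever $h(w)=0$, this is a martingale. It satisfies $S_0=g$ and $S_N\le\hat Z$. By Lemma 2.2 and $Z'\le h$,
$$\operatorname{Var}(S_{k+1}\mid\text{draws before round }k)\le\sum_{w:\,0<p(w)<1}\frac{\rho(w)^2Z'(w)^2}{p(w)}\le c_kS_k.$$
Let $\tau$ be the first $k<N$ with $c_k>1$ or $S_k\ge2$, and let $\tau=N$ if there is none. By (9),
$$\mathbb E(S_\tau-g)^2\le\mathbb E\sum_{k<\tau}c_kS_k\le2\,\Xi(h)/K,\qquad\mathbb P\big(\max_kc_k>1\big)\le\Xi(h)/K.$$
If $\max_kc_k\le1$, then either $\tau=N$ or $S_\tau-g\ge1$. In both cases $(g-S_N)_+\le|S_\tau-g|$. Therefore
$$D\le1-g+\mathbb E(g-S_N)_+\le1-g+\sqrt{2\,\Xi(h)/K}+\Xi(h)/K.$$
This implies the claim when $\Xi(h)\le K$, because $\sqrt2+1<5/2$. Otherwise the claim follows from $D\le1$. ∎

### C.4. Theorem 4.2

We prove the misspecified version, of which (3) is the case $\kappa=1$. By scale invariance we may assume $h_r\le\hat h\le\kappa h_r$. Then $g(\hat h)\ge g(h_r)$ and $\Xi(\hat h)\le\kappa\,\Xi(h_r)$.

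Put $\eta=(\kappa r/K)^{1/3}$. The bound is trivial if $\eta>1/2$ or $r<Q$, so assume that neither holds. Fix any sampler $\mathcal A$ with at most $Q$ queries.

On $\{\alpha<4\eta\}$ we have $D\le1\le1-\alpha+4\eta$. On the complement, Lemma 4.1 gives
$$D\le1-\alpha+(\alpha-g(h_r))_++\tfrac52\sqrt{\kappa\,\Xi(h_r)/K}.$$
Lemmas 3.1 and 3.2, together with Jensen's inequality, yield
$$\mathbb ED\le\mathcal L(\mathcal A)+\frac{\Gamma Q}r+4\eta+\frac52\sqrt{\frac{2\kappa r}{\eta K}}\le\mathcal L(\mathcal A)+\frac{\Gamma Q}r+8\eta.$$
The filter does not depend on $\mathcal A$, so we may take the infimum over $\mathcal A$. Substituting the stated value of $r$ gives (4). ∎

### C.5. Theorem 4.3

**Construction.** Let $n=N-1$, $M=Q-N$ and $G=\max\{1,\lfloor\delta^2\Gamma\rfloor\}$. Then
$$n\ge N/2,\qquad M\ge Q/2\ge2/\delta,\qquad G\ge\delta^2\Gamma/2.$$
The tree has a spine $v_0,\dots,v_N$ starting at the root. For $j=1,\dots,n$, the vertex $v_{j-1}$ has $GM$ further children, called the *tickets of stage $j$*. They are divided into $G$ blocks of size $M$. Each ticket heads a single path to a leaf at depth $N$.

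Draw $J$ uniformly from $\{1,\dots,n\}$. Independently for each stage $j$, draw a uniform block index $I_j$. Given these indices, draw the following independently.

- Each ticket's response is *win* or *lose*. A ticket of stage $j$ wins with probability $1/(\delta M)$ if it is in block $I_j$, and with probability $\delta/(GM)$ otherwise.
- A hint $\tilde I_j$ equals $I_j$ with probability $1-\delta$, and is a fresh uniform index otherwise.

For $1\le j\le n$, the response at $v_j$ is $(\mathbf 1\{J=j\},\tilde I_j)$. All remaining responses are blank.

Let $A=nGM/\delta$. The leaf below a winning ticket of stage $j$ has weight $A^j\mathbf 1\{J\ge j\}$, which is determined by its history. Leaves below losing tickets have weight zero, and $v_N$ has weight one.

The leaves outside stage $J$ have total weight at most $nGMA^{J-1}=\delta A^J$. So if stage $J$ has a winner, $P_f$ is within $\delta$ of the uniform distribution on the winning leaves of that stage.

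**Dependence.** If $G=1$, the law of each subtree given its exterior depends only on its history. The prior is then $1$-dependent, and hence $\Gamma$-dependent.

Now let $G\ge2$, so that $G/\delta^2\le\Gamma$. Given its exterior, a ticket wins with probability in $[\delta/(GM),1/(\delta M)]$ and loses with probability in $[1/2,1]$. Taking the two lower endpoints as $R_w$ gives the factor $G/\delta^2$.

Next consider $v_j$ with $1\le j\le n$, and condition on its exterior. The hint $\tilde I_j$ takes each value with probability in $[\delta/G,1]$. The rest of the subtree's responses are independent of this hint, and their law depends only on the history. This gives the factor $G/\delta$. The root and the blank paths satisfy the assumption trivially. Thus Assumption 2.1 holds.

**A sequential sampler.** Query the spine until $J$ is announced. Then query the $M$ tickets of stage $J$ in block $\tilde I_J$. Choose a uniform winner among them and follow its path, or return $\bot$ if there is none. This takes at most $N+M=Q$ queries.

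Each of the following events has probability at most $\delta$:

- the hint $\tilde I_J$ is wrong;
- block $I_J$ of stage $J$ has no winner, since $e^{-1/\delta}\le\delta$;
- another block of stage $J$ has a winner.

Outside these events the total variation error is at most $\delta$. Hence $\mathcal L^*(Q)\le4\delta$.

**Parallel samplers.** Consider a parallel sampler with budget $T$. To return the leaf below a ticket of stage $j$, it must query that ticket exactly in round $j$. Before this round it has seen only responses at depths less than $j$. These responses have the same conditional law for all values $J\ge j$, and they are independent of the tickets of stage $j$.

Let $t_j$ be the expected number of stage-$j$ tickets queried in round $j$, given $J=j$. By the previous paragraph, it equals the same expectation given $J=n$. Hence $\sum_jt_j\le T$.

Each ticket wins with marginal probability at most $2/(\delta GM)$. The probability of returning a winning leaf of stage $J$ is therefore at most
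$$\frac1n\sum_{j=1}^n\frac{2t_j}{\delta GM}\le\frac{2T}{\delta GMn}.$$
These leaves have expected $P_f$-mass at least $1-2\delta\ge3/4$. An error of at most $1/2$ thus requires
$$T\ge\delta GMn/8\ge\delta^3\Gamma NQ/64.\qquad∎$$

### C.6. Theorem 4.5

Fix an instance, and let $h$ be `UB-SID`. Since $Z(w)\le h(w)$, we have $g(h)=1$. The subtrees of the children of $w$ can be completed separately. Hence $h(w)\ge\sum_{u\text{ child of }w}h(u)$, where $h=W$ on leaves.

Consider the internal vertices that satisfy
$$q(w)<\tfrac18\min\{1,h(w)/Z\}.$$
Let $\mathcal D$ consist of those having no strict ancestor with the same property. Their subtrees are disjoint. We claim that $\sum_{w\in\mathcal D}h(w)<3Z$.

Suppose not, and choose an inclusion-minimal $\mathcal D'\subseteq\mathcal D$ with $\sum_{\mathcal D'}h\ge3Z$. Minimality gives $\sum_{\mathcal D'}\min\{1,h/Z\}\le4$. So the sampler queries a vertex of $\mathcal D'$ with probability less than $1/2$.

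Replace each subtree rooted in $\mathcal D'$ by a permitted completion of maximal mass. The new instance is in the family, and the probability of entering one of these subtrees is unchanged. They now carry at least $3/4$ of the target mass. The error therefore exceeds $1/4$, a contradiction.

By the claim, the subtrees rooted in $\mathcal D$ contribute at most $3$ to $\Xi(h)$ on each level. Every other internal vertex contributes at most $8q(w)$. The sampler returns a leaf with probability at least $3/4$, so $Q(\omega)\ge3N/4$. Therefore
$$\Xi(h)\le8Q(\omega)+3N\le12Q(\omega).$$
Lemma 4.1 gives the result, because $\frac52\sqrt{12}<9$. ∎

### C.7. Corollary 4.6

The bound is trivial if $K<\Gamma Q$. Otherwise choose $r$ as in (4).

Upward induction in (2) shows that $Y(w)=W(w)\tilde Y(w)$. Here $\tilde Y(w)$ is a function of the responses and uniform variables in the subtree, and it is the same function for all vertices of one depth. The inductive step holds because quantiles scale with $W(w)$. When $W(w)>0$, the flag does not depend on this scale. When $W(w)=0$, the subtree contributes nothing in any case.

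It follows that $h_r(w)=\theta_kW(w)$ at depth $k$, for constants $\theta_k\ge0$. For every $\theta>0$, the filter with surrogate $W(w)$ coincides with the filter with surrogate $\max\{\theta_k,\theta\}W(w)$, which dominates $h_r$. Apply Lemma 4.1 on each instance and let $\theta\downarrow0$. This gives
$$D\le1-g(h_r)+\tfrac52\sqrt{\Xi(h_r)/K}.$$
The argument of Appendix C.4 now proves (4). The filter itself does not depend on $r$ or $Q$. ∎

### C.8. Proposition 4.7

Take $\lambda=1$. On the right half of the binary tree, set $f=b=0$. On the left half, set $b=-20N$ and let the values $f(x)$ be independent $\mathcal N(0,100N)$ variables. Each value is revealed by a query at the parent of $x$, and all other responses are blank. Then $\Gamma=1$.

A union bound gives $\mathbb P(\max f>15N)\le2^Ne^{-9N/8}\to0$. So $P_f$ gives the right half mass $1-o(1)$ with high probability. Following a uniform path in the right half shows that $\mathcal L^*(N)=o(1)$.

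At depth $1\le k<N$, the posterior-mean surrogate is $2^{N-k}e^{30N}$ on the left and $2^{N-k}$ on the right. Call a round *crowded* if some left candidate has $p<1$. There are $2^{N-2}>K$ left vertices at depth $N-1$, so every run has a crowded round.

Candidates have $\rho\ge1$, so a crowded round $k$ has $c_k>2^{N-k}e^{30N}$. In such a round, each right candidate has $p(w)\le\rho(w)e^{-30N}$. By (8), the probability that any right vertex is queried in a crowded round is at most $2^Ne^{-30N}$. If none is, the filter cannot return a right leaf. Its error is therefore $1-o(1)$. ∎

### C.9. Corollary 5.1

Attach one leaf below each complete sequence, so that $N=H+1$. By level-wise scale invariance we may take $h(\text{root})=Z$. For a prefix $u$ of length $k$ with parent $w$, we may likewise take
$$h(u)=Z\,MC_{\rm act}\,\hat P_{k-1}(w)\,p_{\rm ref}(u\mid w),$$
where $\hat P_0(\text{root})=1$.

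Retain the sequences whose prefixes of lengths $k=1,\dots,H-1$ all satisfy $P_k<M\hat P_k$. They have mass at least $1-\mathrm{Cov}_M$. The retained weight below $u$ is either zero, or at most
$$Z\,P_{k-1}(w)\,P(u\mid w)\le h(u).$$
Thus $g(h)\ge1-\mathrm{Cov}_M$.

Summing over levels gives $\Xi(h)\le1+HMC_{\rm act}\le2HMC_{\rm act}$. Lemma 4.1 completes the proof. ∎

## Appendix D. Limitations and Future Work

Our guarantees count queries. Outside level-homogeneous models, the surrogates may be expensive to compute, and we do not study how to learn them from data. The competing sampler is likewise allowed unlimited computation. We report no experiments.

The bounds are tight in $\Gamma$, $N$ and $Q$ at fixed accuracy. We do not claim that the exponent $1/4$ in (4) is optimal, and the lower bound uses trees with a large branching factor. Priors with strong hidden correlations can have large or infinite $\Gamma$. Theorem 4.3 shows that a loss is then unavoidable in general, although particular correlated priors may be easier.

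The comparison with the best adaptive sampler is our formulation of the question about parallel methods. Golowich et al. (2026) separately ask for the exact number of particles that myopic filters need when the value model is accurate within a constant factor. Our lower-bound instances do not satisfy that hypothesis, so we do not settle that question.
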